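\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A One-Comparator Analysis for Finite Weight Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite Weight Averaging (FWA) returns the mean of the last $k$ of $T$ iterates of Stochastic Gradient Descent (SGD). The main convergence theorem of Wang et al.\ (2024) bounds its expected error on convex, non-smooth problems by $(2+\log\frac{T}{2k})(D^2/c+2cG^2)/\sqrt T$ for $k\le T/2$. Existing proofs of such bounds compare the trajectory with a whole family of reference points, and then chain the comparisons through a recursion, a summation identity or a potential. In this work, we show that one reference point is enough. We take the latest iterate before the averaging window whose expected error lies below a logarithmic curve, apply the textbook SGD estimate to it once, and subtract two areas under the curve. This proves the theorem under the same assumptions, for every $k\le T$, and with the smaller factor $1+\log\frac Tk$. The same argument improves the dependence of LAtest Weight Averaging (LAWA) on the checkpoint spacing from linear to logarithmic. We also give a short derivation of stability bounds for FWA.
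\end{abstract}

\noindent\textbf{Keywords:} Finite weight averaging, Tail averaging, Non-smooth convex optimization.

\section{Introduction}

Averaging the iterates of SGD is a classical way to reduce their fluctuations \citep{polyak1992}, and it is now common in deep learning \citep{izmailov2018,kaddour2022}. In practice only a few recent checkpoints are averaged. \citet{wang2024} study this scheme under the name FWA. Consider a convex objective on a domain of diameter at most $D$, stochastic gradients with second moment at most $G^2$, and step sizes $c/\sqrt t$. Their main convergence theorem states that the mean $\bar w_T^k$ of the last $k$ iterates satisfies
\begin{equation}\label{eq:target}
\E[F(\bar w_T^k)-F(w^\star)]\le \frac{2+\log\frac{T}{2k}}{\sqrt T}\left(\frac{D^2}{c}+2cG^2\right),\qquad 1\le k\le \frac T2 .
\end{equation}
This paper gives a simpler proof of Eq.~\eqref{eq:target}.

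The challenge is the choice of the \emph{comparator}, the point to which the standard analysis measures distances. If we compare the last $k$ iterates with the minimizer $w^\star$, the distance term is of order $\sqrt T/k$, which is useless for a short window. If we compare them with the iterate just before the window, the initial distance vanishes, but the error of that iterate is unknown. The usual remedy, due to \citet{shamir2013}, makes this comparison for every suffix of the trajectory and passes from long suffixes to short ones by a recursion. Later proofs move the comparator at each step instead (see Table~\ref{tab:proofs}).

\begin{table}[t]
\centering\small
\caption{Comparison of proof methods. The second, third and fourth methods were developed for the last iterate, the fourth in the proximal setting.}
\label{tab:proofs}
\medskip
\begin{tabular}{lll}
\toprule
Proof & Comparators & Device that combines them\\
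\midrule
\citet{shamir2013}, & $w^\star$ and one per suffix & recursion on suffix averages\\
\quad\citet{wang2024} & & \\
\citet{orabona2020} & $w^\star$ and one per suffix & weighted double sum\\
\citet{zamani2023} & one per step & auxiliary points and weights\\
\citet{condat2026} & one per step & Moreau envelopes\\
\midrule
Theorem~\ref{thm:main} & one & not needed\\
\bottomrule
\end{tabular}
\end{table}

To avoid chaining, we choose a comparator whose error is small by definition. Let $\varepsilon=(D^2/c+2cG^2)/\sqrt T$ and $b(x)=\varepsilon\log(T/x)$. Walk backwards from the window, and stop at the first iterate $w_{T-m}$ whose expected error is at most $b(m)$. If there is none, take $w^\star$ and $m=T$. The textbook estimate against this point shows that the last $m$ errors sum to at most $\int_0^m b$. The iterates that we passed lie above the curve, so their errors sum to at least $\int_k^m b$. The errors in the window therefore sum to at most
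\[
\int_0^m b-\int_k^m b=\int_0^k b=k\varepsilon\Bigl(1+\log\frac Tk\Bigr),
\]
and Jensen's inequality gives Eq.~\eqref{eq:target}.

\subsection{Contributions}

\begin{itemize}
\item We prove Eq.~\eqref{eq:target} with one comparator and one telescoping sum (Theorem~\ref{thm:main}). The complete proof, starting from the update rule, is in Appendices~\ref{app:regret} and~\ref{app:main}. It has no recursion or auxiliary sequence, and it relies on no earlier convergence result.
\item We recover the SGD and LAWA bounds of \citet{wang2024} as immediate consequences. For LAWA with spacing $d$, the same argument replaces their multiplicative factor $d$ by an additive term of order $\log d$ (Theorem~\ref{thm:lawa}).
\item As a complement, we note that stability bounds for FWA with uniform weights follow from the argument of \citet{hardt2016} and the triangle inequality, with no estimate of cumulative gradients (Theorem~\ref{thm:stab}).
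\end{itemize}

\section{Related Work}

\textbf{Averaging algorithm.} The rate $\mathcal O(1/\sqrt T)$ for the mean of all iterates follows from the regret bound of \citet{zinkevich2003}. \citet{shamir2013} analyze the mean of a suffix for strongly convex objectives. After their Theorem~3 they remark that their method gives the order $\log(T/k)/\sqrt T$ in the convex case, and \citet{wang2024} carry this out with explicit constants. \citet{harvey2019} show that this order is tight for step sizes $1/\sqrt t$, even without noise.

\textbf{Last iteration.} The use of an earlier iterate as comparator is due to \citet{zhang2004} and \citet{shamir2013}. Their recursion is the shortest previous route to Eq.~\eqref{eq:target} that we know, and it remains in use \citep{kornowski2026}. It can be unrolled into a single inequality or identity for sequences \citep{lin2016,orabona2020,defazio2023}. \citet{zamani2023} introduce comparators that are running convex combinations of the iterates, and \citet{liu2024} extend this method to stochastic problems. Building on \citet{grimmer2026}, \citet{condat2026} analyze proximal SGD through a Moreau envelope with a shrinking parameter. Our Proposition~\ref{prop:regret} is the standard estimate from the proof of Theorem~2 of \citet{shamir2013}, and we claim no novelty for it. Our contribution replaces everything that follows this estimate.

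\textbf{Selecting iterates by their errors.} This idea also has precedents. \citet{jain2019} pick the best iterate in each of logarithmically many blocks and compare consecutive choices. \citet{beretta2026} pick the last visit to each of several ranges of objective values, and obtain dimension-dependent bounds for the deterministic method. Both select several iterates and combine the comparisons. We have not seen the use of a single crossing of a time-dependent threshold in this setting.

\textbf{Stability.} \citet{hardt2016} bound the generalization error of SGD by coupling two runs on neighboring datasets. \citet{wang2024} treat FWA through a recursion for the averaged point. In Section~\ref{sec:gen} we keep the original recursion of \citet{hardt2016} and average only at the end.

\section{Problem Setup}

We minimize a function $F$ over a closed convex set $W\subseteq\mathbb R^p$, and $\Pi_W$ denotes the Euclidean projection onto $W$. The convergence analysis uses the three assumptions under which Eq.~\eqref{eq:target} is stated. We allow subgradients, so $F$ need not be differentiable.

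\begin{assumption}[Convex function]\label{as:convex}
The function $F$ is convex on $W$ and has a minimizer $w^\star\in W$.
\end{assumption}

\begin{assumption}[Bounded second moment]\label{as:moment}
Given the history up to $w_t$, the conditional mean of the stochastic gradient $\hat g_t$ is a subgradient of $F$ at $w_t$. Moreover, $\E\|\hat g_t\|^2\le G^2$.
\end{assumption}

\begin{assumption}[Bounded domain]\label{as:domain}
For all $w,w'\in W$, we have $\|w-w'\|\le D$.
\end{assumption}

\subsection{SGD, FWA, and LAWA}

\textbf{SGD.} Starting from $w_1\in W$, the iterates are
\begin{equation}\label{eq:sgd}
w_{t+1}=\Pi_W(w_t-\alpha_t\hat g_t),\qquad t\ge1 .
\end{equation}

\noindent\textbf{FWA.} For $1\le k\le T$, the output is $\bar w_T^k=\frac1k\sum_{j=0}^{k-1}w_{T-j}$.

\medskip
\noindent\textbf{LAWA.} For $T=Ed$, that is, $E$ epochs of $d$ steps, and for $1\le k\le E$, the output is $\bar w_T^{k,d}=\frac1k\sum_{i=E-k+1}^{E}w_{id}$.

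\subsection{Notation}

We write $w_0:=w^\star$, so that the minimizer and the iterates form one list of possible comparators. The algorithm never uses $w_0$. Set
\[
e_t=\E[F(w_t)]-F(w^\star)\quad(t\ge0),\qquad C=\frac{D^2}{c}+2cG^2 .
\]
The $e_t$ are deterministic numbers in $[0,GD]$, and $e_0=0$. Logarithms are natural.

\section{Convergence Analysis}

Throughout this section, Assumptions~\ref{as:convex}--\ref{as:domain} hold and $\alpha_t=c/\sqrt t$ with $c>0$. We start from the textbook estimate: on average, the iterates that follow a comparator are not much worse than it.

\begin{proposition}\label{prop:regret}
For all integers $1\le m\le T$,
\begin{equation}\label{eq:regret}
\sum_{j=0}^{m-1}e_{T-j}\le m\Bigl(e_{T-m}+\frac{C}{\sqrt T}\Bigr).
\end{equation}
\end{proposition}

The proof is one telescoping sum, given in \textbf{Appendix}~\ref{app:regret}. Applying it for a single value of $m$ yields the main theorem, as shown in \textbf{Appendix}~\ref{app:main}.

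\begin{theorem}\label{thm:main}
For all integers $1\le k\le T$,
\begin{equation}\label{eq:main}
\E[F(\bar w_T^k)-F(w^\star)]\le\frac1k\sum_{j=0}^{k-1}e_{T-j}\le\frac{1+\log\frac Tk}{\sqrt T}\left(\frac{D^2}{c}+2cG^2\right).
\end{equation}
Since $1+\log\frac Tk=1+\log2+\log\frac T{2k}<2+\log\frac T{2k}$, this implies Eq.~\eqref{eq:target}.
\end{theorem}

The case $k=1$ gives the last-iterate theorem of \citet{wang2024}, with $1+\log T$ in place of $2+\log T$.

\begin{corollary}
For all $T\ge1$, we have $\E[F(w_T)-F(w^\star)]\le C(1+\log T)/\sqrt T$.
\end{corollary}

\begin{remark}[Comparison with the recursive proof]
After the estimate in Proposition~\ref{prop:regret}, the proofs of \citet{shamir2013} and \citet{wang2024} define the suffix averages, eliminate one iterate to relate consecutive averages, unroll the resulting recursion, and bound a harmonic sum. They then make a second estimate, against $w^\star$, to bound the longest suffix. Here these steps are replaced by the choice of one index and one subtraction.
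\end{remark}

\begin{remark}[Origin of the logarithm]
The threshold $b$ is determined by the argument. With $\varepsilon=C/\sqrt T$, we want the bound $m(b(m)+\varepsilon)$ from Eq.~\eqref{eq:regret} to equal the area $\int_0^m b$. Differentiating gives $b'(m)=-\varepsilon/m$. The lowest such curve that accepts $w^\star$ has $b(T)=0$, so $b(x)=\varepsilon\log(T/x)$.
\end{remark}

\begin{remark}[Indexing]
Eq.~\eqref{eq:sgd} is the indexing used in the convergence proof of \citet{wang2024}. Their problem setup numbers the initial point by $0$, in which case the output is our $\bar w_{T+1}^k$. Eq.~\eqref{eq:target} holds for that output as well, because $(2+\log\frac{x}{2k})/\sqrt x$ is decreasing for $x\ge2k$.
\end{remark}

We next turn to checkpoints that are $d$ steps apart.

\begin{theorem}\label{thm:lawa}
Let $T=Ed$ and $1\le k\le E$. Then
\[
\E[F(\bar w_T^{k,d})-F(w^\star)]\le\frac{C}{\sqrt T}\,\min\left\{d\Bigl(1+\log\frac{T}{kd}\Bigr),\ \ 3+\log\frac{T}{kd}+2\log d\right\}.
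\]
\end{theorem}

\begin{remark}
The first bound implies the LAWA theorem of \citet{wang2024}, whose factor is $d(2+\log\frac{T}{2kd})$. The second factor is at most $3+2\log\frac Tk$, since $d\le T/k$. Hence LAWA has the same guarantee as FWA with $k$ points, up to an absolute constant, for every spacing. The proof is in \textbf{Appendix}~\ref{app:lawa}.
\end{remark}

\section{Generalization Bound}\label{sec:gen}

This section is independent of the convergence analysis and does not use Assumptions~\ref{as:convex}--\ref{as:domain}. Let $W=\mathbb R^p$, let $S=(z_1,\dots,z_n)$ be a dataset, and let $\hat g_t=\nabla F(w_t;z_{i_t})$ with independent uniform indices $i_t$. A prime marks the run on a dataset $S'$ that differs from $S$ in one example, with the same initial point and indices. The uniform stability of FWA after $T$ updates is measured by
\[
\epsilon_{\rm stab}=\sup_{S,S',z}\E\bigl|F(\bar w_{T+1}^k;z)-F(\bar w_{T+1}^{k\,\prime};z)\bigr| .
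\]
For i.i.d.\ data, the expected difference between empirical and population risk is at most $\epsilon_{\rm stab}$ in absolute value \citep[Theorem~2.2]{hardt2016}.

\begin{theorem}\label{thm:stab}
Suppose that each $F(\cdot;z)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient. Let $1\le k\le T$ and $q=c\beta>0$.
\begin{enumerate}
\item[(i)] If each $F(\cdot;z)$ is convex and $\alpha_t\le2/\beta$, then $\epsilon_{\rm stab}\le\frac{2L^2}{nk}\sum_{t=T-k+1}^{T}\sum_{i=1}^{t}\alpha_i$.
\item[(ii)] If $\alpha_t\le c/T$, then $\epsilon_{\rm stab}\le 2cL^2\exp(q)/n$.
\item[(iii)] If $\alpha_t\le c/t$ and $0\le F\le1$, then $\epsilon_{\rm stab}\le(2+2L^2/\beta)\,T^{q/(1+q)}/n$.
\end{enumerate}
\end{theorem}

The proof, in \textbf{Appendix}~\ref{app:stab}, is that of \citet{hardt2016} followed by the triangle inequality.

\begin{remark}
Part (i) is the convex bound of \citet{wang2024} for uniform weights: in both formulas, $\alpha_i$ is counted $\min\{k,T-i+1\}$ times. Part (ii) improves their bound $\mathcal O(T^{q/(q+k)}/n)$. The exponent in part (iii) is no larger than theirs when $q<1$ and $k^2-k<q$, which are the conditions used in their proof. We make no claim about their formula outside this range, or about non-uniform weights.
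\end{remark}

\section{Conclusions}

The $\log(T/k)/\sqrt T$ guarantee for FWA follows from a single use of the standard SGD estimate, once the comparator is chosen by a logarithmic threshold. The bound is the mean height of that threshold over the averaging window. The same argument covers the last iterate and shows that spacing the checkpoints changes the guarantee by at most a constant factor.

\textbf{Limitation.} Like Eq.~\eqref{eq:target}, our convergence bounds hold in expectation and on a bounded domain. We have not optimized constants, and a careful run of the recursion of \citet{shamir2013} halves the coefficient of the logarithm. The comparator is selected from expected errors, so a high-probability version would need an additional argument.

\appendix

\section{Proof of the Convergence Bounds}

\subsection{Proof of Proposition~\ref{prop:regret}}\label{app:regret}

Let $s=T-m$, $r=\max\{s,1\}$ and $a_t=\E\|w_t-w_s\|^2$. For $t\ge r$, the point $w_s$ is determined by the history up to $w_t$, so the subgradient inequality gives $\E\langle\hat g_t,w_t-w_s\rangle\ge e_t-e_s$. Projection does not increase the distance to $w_s\in W$. Expanding the square in Eq.~\eqref{eq:sgd} therefore gives
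\[
a_{t+1}\le a_t-2\alpha_t(e_t-e_s)+\alpha_t^2G^2 .
\]
Rearranging, and then using $a_t\le D^2$ and $\frac1{2\sqrt t}\le\sqrt t-\sqrt{t-1}$, we get
\[
e_t-e_s\le\frac{\sqrt t\,(a_t-a_{t+1})}{2c}+\frac{cG^2}{2\sqrt t}
\le\frac{\sqrt{t-1}\,a_t-\sqrt t\,a_{t+1}}{2c}+\frac C2\bigl(\sqrt t-\sqrt{t-1}\bigr).
\]
Sum over $t=r,\dots,T$. The right side telescopes, and $\sqrt{r-1}\,a_r=0$ because $r=1$ or $r=s$. Since $T-r+1\le m+1\le2m$,
\[
\sum_{t=s+1}^{T}(e_t-e_s)\le\frac C2\bigl(\sqrt T-\sqrt{r-1}\bigr)\le\frac{C\,(T-r+1)}{2\sqrt T}\le\frac{Cm}{\sqrt T}.
\]
This is Eq.~\eqref{eq:regret}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first inequality in Eq.~\eqref{eq:main} is Jensen's. For the second, let $\varepsilon=C/\sqrt T$ and $b(x)=\varepsilon\log(T/x)$. The function $b$ is non-increasing, and $\int_0^y b=y\,(b(y)+\varepsilon)$ for $y>0$.

Let $m$ be the smallest integer in $[k,T]$ with $e_{T-m}\le b(m)$. It exists because $e_0=0=b(T)$, and it is not random. By Proposition~\ref{prop:regret}, the last $m$ errors sum to at most $m(b(m)+\varepsilon)=\int_0^m b$. By minimality, $e_{T-j}>b(j)\ge\int_j^{j+1}b$ for $k\le j<m$. Hence
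\begin{equation}\label{eq:area}
\sum_{j=0}^{k-1}e_{T-j}=\sum_{j=0}^{m-1}e_{T-j}-\sum_{j=k}^{m-1}e_{T-j}\le\int_0^m b-\int_k^m b=k\varepsilon\Bigl(1+\log\frac Tk\Bigr).
\end{equation}
Dividing by $k$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lawa}}\label{app:lawa}

By Jensen's inequality, it suffices to bound $M=\frac1k\sum_{i=E-k+1}^{E}e_{id}$. Let $V=\frac1{kd}\sum_{j=0}^{kd-1}e_{T-j}$. Theorem~\ref{thm:main} gives $V\le\frac C{\sqrt T}(1+\log\frac T{kd})$. The errors are nonnegative, so $M\le dV$, which is the first bound.

For the second bound, fix $1\le u<v$. Put $N=v-u$ and $\tilde e_t=e_{u+t}-e_u$ for $0\le t\le N$. Then $\tilde e_0=0$, and Proposition~\ref{prop:regret} with horizon $v$ gives
\[
\sum_{j=0}^{m-1}\tilde e_{N-j}\le m\Bigl(\tilde e_{N-m}+\frac C{\sqrt v}\Bigr),\qquad 1\le m\le N .
\]
These are the only two properties of the sequence used to derive Eq.~\eqref{eq:area}. That derivation, with $(\tilde e,N,C/\sqrt v,1)$ in place of $(e,T,\varepsilon,k)$, shows that
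\[
e_v\le e_u+\frac C{\sqrt v}\bigl(1+\log(v-u)\bigr).
\]
In particular, $e_{id}\le e_u+C(1+\log d)/\sqrt{id}$ whenever $(i-1)d<u\le id$, the case $u=id$ being trivial. Average over these $d$ values of $u$ and over $i=E-k+1,\dots,E$. Since $\sum_{i=E-k+1}^{E}i^{-1/2}\le2(\sqrt E-\sqrt{E-k})\le2k/\sqrt E$, we obtain
\[
M\le V+\frac{2C(1+\log d)}{\sqrt T},
\]
which gives the second bound. \qed

\section{Proof of the Generalization Bounds}\label{app:stab}

We prove Theorem~\ref{thm:stab}. A step on a common example multiplies the distance between the two runs by at most $\eta_t=1+\alpha_t\beta$. In case (i) we may take $\eta_t=1$. Indeed, for a convex loss the gradient difference $h=\nabla F(w;z)-\nabla F(w';z)$ satisfies $\langle h,w-w'\rangle\ge\|h\|^2/\beta$ \citep[Theorem~2.1.5]{nesterov2004}, so
\[
\|w-w'-\alpha_th\|^2\le\|w-w'\|^2-\alpha_t(2/\beta-\alpha_t)\|h\|^2\le\|w-w'\|^2 .
\]
A step on the differing example has probability $1/n$ and adds at most $2\alpha_tL$ to the distance.

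Fix an integer $t_0\ge0$, and let $A$ be the event that the differing example is not drawn in the first $t_0$ steps. Then $\mathbb P(A^c)\le t_0/n$. Let $\Delta_t=\E[\|w_{t+1}-w'_{t+1}\|\mathbf 1_A]$, which vanishes for $t\le t_0$. For $t>t_0$, the index $i_t$ is independent of $(A,w_t,w_t')$, so $\Delta_t\le\eta_t\Delta_{t-1}+2\alpha_tL/n$. Therefore
\[
\Delta_t\le\frac{2L}{n}\sum_{i=t_0+1}^{t}\alpha_i\prod_{j=i+1}^{t}\eta_j .
\]
The Lipschitz property and the triangle inequality give
\[
\E\Bigl[\bigl|F(\bar w_{T+1}^k;z)-F(\bar w_{T+1}^{k\,\prime};z)\bigr|\mathbf 1_A\Bigr]\le\frac Lk\sum_{t=T-k+1}^{T}\Delta_t .
\]

For (i), take $t_0=0$ and $\eta_j=1$. For (ii), take $t_0=0$ and use $\sum_i\alpha_i\le c$ and $\prod_j\eta_j\le\exp(q)$. For (iii), we have $\prod_{j=i+1}^{t}\eta_j\le(T/i)^q$, so for $t_0\ge1$ and $t\le T$,
\[
\Delta_t\le\frac{2cL}{n}\,T^q\sum_{i>t_0}i^{-1-q}\le\frac{2L}{\beta n}\Bigl(\frac T{t_0}\Bigr)^q .
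\]
On $A^c$ the losses differ by at most $1$. Hence $\epsilon_{\rm stab}\le\frac{t_0}n+\frac{2L^2}{\beta n}(T/t_0)^q$, and the choice $t_0=\lceil T^{q/(1+q)}\rceil$ proves (iii). \qed

\end{document}
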